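# Retention in Parallel Belief Revision via Order Aggregation: Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandler & Booth have proposed to model iterated parallel revision by TeamQueue aggregation of serial revisions. One attraction of their model is that an agent who accepts two unrelated reports together can keep one when the other is refuted. We determine how far this extends to $n$ reports, represented by the $n$ atoms of the language. For an initially ignorant agent, every TeamQueue operator already fails at $n=3$. Our main result concerns the cost of repairing this by rewriting the input. Fix $d\ge 1$ and allow $t\le n$ revisions by sets of formulas of depth $d$. To make each report survive any news about the others, sets of total size $2^{\Theta((n/t)^{1/d})}$ are necessary and sufficient. The lower bound covers all TeamQueue aggregators and all serial operators satisfying the AGM and Darwiche–Pearl postulates. A different aggregator achieves the goal in one step, without rewriting, and validates the postulates that Chandler & Booth derive.

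## 1 Introduction

Parallel revision takes a set, or "package", of sentences as its input. Delgrande & Jin [9] argued that this differs from revision by the conjunction of the set: when one member of a package is later refuted, the others need not go with it. They secured this behaviour through a postulate, (P), and a construction based on ranking functions. Chandler & Booth [7] objected that (P) is too strong when the agent takes the members of the package to be correlated. They offered an ordinal construction instead, in which the results of revising by the individual members are merged by a "TeamQueue" aggregator [3, 6]. It validates the other principles of Delgrande & Jin that they discuss, and gives the right verdict on the standard example, which involves two unrelated reports.

We ask how much of a larger package the construction can retain. Suppose an agent starts from ignorance and accepts all $n$ atoms of her language. We count how many of them, on average, she would go on believing on learning the truth values of the others. Ideally the answer is $n$. We find that the best TeamQueue operator achieves a value that tends to $2$ as $n$ grows. For the synchronous operators that Chandler & Booth favour, it tends to $0$.

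One might hope to do better by revising repeatedly, or by first rewriting the package, say by closing it under conjunction. Our main result gives the cost of these remedies, up to a constant factor in the exponent, for sentences of any fixed depth in the same language. It rests on a limit to what one revision can achieve from an arbitrary state. For synchronous operators, we also find the exact number of revisions needed when the sentences are unrestricted.

Apart from [7] and [9], the closest work that we know of is Liberatore's, on the orders that sequences of serial revisions can reach [13] and on how compactly they represent them [12]. It does not treat order aggregation. Our lower bound combines two properties of aggregators isolated in [6] with the random restriction method of Håstad [10], as applied to average sensitivity by Boppana [5] and Rossman [15].

Sections 2 and 3 recall what we need about serial and parallel revision. Section 4 introduces retention and settles the case of the unmodified package. Section 5 deals with rewriting, and Section 6 with changing the aggregator. Section 7 closes with some questions. All proofs are in the appendix.

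## 2 Background on serial belief revision

Our language is generated by the atoms $P=\{p_1,\dots,p_n\}$, with $n\ge2$. Its set of worlds is $W=\{0,1\}^n$, and $[\![A]\!]$ is the set of models of $A$. We write $|x|$ for the number of atoms true at $x$, and $\mathbf 1$ and $\mathbf 0$ for the worlds at which all and none are true. Logarithms are to base 2 unless marked otherwise.

We identify a belief state $\Psi$ with a total preorder (TPO) $\preccurlyeq_\Psi$ over $W$. Its belief set $[\Psi]$ consists of the sentences true throughout $\min(\preccurlyeq_\Psi,W)$. A serial operator $\ast$ is an *AGM operator* [1] if $\min(\preccurlyeq_{\Psi\ast A},W)=\min(\preccurlyeq_\Psi,[\![A]\!])$ for all consistent $A$.

Say that $x$ *gains on* $y$ in a move from $\preccurlyeq$ to $\preccurlyeq'$ if either $y\preccurlyeq x$ and $x\prec' y$, or $y\prec x$ and $x\preccurlyeq' y$. The four postulates of Darwiche & Pearl [8] then amount to:

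> $(\mathrm{DP}^\ast_\preccurlyeq)$ If $x$ gains on $y$ in revision by $A$, then $x\models A$ and $y\not\models A$.

All serial operators below are assumed to be AGM operators satisfying this condition. We use two in particular. *Lexicographic* revision [14] puts all models of $A$ before all other worlds. *Restrained* revision [4] moves $\min(\preccurlyeq_\Psi,[\![A]\!])$ to the front and otherwise only breaks ties, in favour of $A$. Both satisfy:

> $(\mathrm{Ind}^\ast_\preccurlyeq)$ If $x\models A$, $y\not\models A$ and $x\preccurlyeq_\Psi y$, then $x\prec_{\Psi\ast A}y$.

## 3 Background on parallel revision via aggregation

A *package* is a finite, non-empty, consistent set of sentences. An *aggregator* $\oplus$ maps each tuple, or *profile*, of TPOs to a TPO $\preccurlyeq_\oplus$. We call the members of the profile *queues*. Given $\oplus$ and serial operators $\ast$ and $\ast'$, Chandler & Booth define revision by $S=\{A_1,\dots,A_m\}$ as follows:

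> $(\mathrm{Agg}^\circledast_\preccurlyeq)$ $\;\preccurlyeq_{\Psi\circledast S}\;=\;\oplus\langle\preccurlyeq_{\Psi\ast A_1},\dots,\preccurlyeq_{\Psi\ast A_m}\rangle\ast'\bigwedge S$.

We refer to the revision by $\bigwedge S$ as the *final step*. Every operator $\circledast$ in our results is defined by this scheme.

A *TeamQueue (TQ)* aggregator builds its output one equivalence class at a time. At each step it selects a non-empty set of queues, and outputs the union of their minimal sets among the worlds that remain. The schedule of selections may depend on the profile in any way. The *synchronous* aggregator (STQ) always selects every queue. We speak of TQ and STQ operators $\circledast$ accordingly. By [6, Theorem 3 and Propositions 2, 4 and 5], every TQ aggregator satisfies, for all $X\subseteq W$:

> $(\mathrm{LB}^\oplus)$ $\;\min(\preccurlyeq_i,X)\subseteq\min(\preccurlyeq_\oplus,X)$ for some $i$.
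>
> $(\mathrm{UB}^\oplus)$ $\;\min(\preccurlyeq_\oplus,X)\subseteq\bigcup_i\min(\preccurlyeq_i,X)$.

Let $(S\mid x)$ be the set of members of $S$ true at $x$, and $\neg S$ the set of negations of members of $S$. It is shown in [7] that TQ operators satisfy:

> $(\mathrm{Conj}^\circledast)$ $\;[\Psi\circledast S]=[\Psi\ast\bigwedge S]$.
>
> $(\mathrm{PC3}^\circledast_\preccurlyeq)$ If $(S\mid y)\subseteq(S\mid x)$ and $x\prec_\Psi y$, then $x\prec_{\Psi\circledast S}y$.
>
> $(\mathrm{PC4}^\circledast_\preccurlyeq)$ If $(S\mid y)\subseteq(S\mid x)$ and $x\preccurlyeq_\Psi y$, then $x\preccurlyeq_{\Psi\circledast S}y$.
>
> $(\mathrm S^\circledast_{\mathrm b})$ $\;[(\Psi\circledast(S_1\cup\neg S_2))\circledast(S_1\cup S_2)]=[\Psi\circledast(S_1\cup S_2)]$.

If $\ast$ and $\ast'$ satisfy $(\mathrm{Ind}^\ast_\preccurlyeq)$, they also satisfy its parallel version $(\mathrm{Ind}^\circledast_\preccurlyeq)$, in which $\bigwedge S$ plays the role of $A$. They do not in general satisfy the following two principles, due to Zhang [16] and Delgrande & Jin [9] respectively:

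> $(\mathrm{SC2}^\circledast_{\mathrm b})$ If $S_1\cup S_2$ is inconsistent, then $[(\Psi\circledast S_1)\circledast S_2]=[\Psi\circledast S_2]$.
>
> $(\mathrm P^\circledast_{\mathrm b})$ If $S_1\cup S_2$ is consistent, then $S_1\subseteq[(\Psi\circledast(S_1\cup\neg S_2))\circledast S_2]$.

The first discards a contradicted package entirely. The second keeps all of its unrefuted members, even those that the agent takes to stand or fall with the refuted ones.

## 4 Retention

### 4.1 A third component

The example that motivates both [9] and [7] is Konieczny & Pino Pérez's circuit with an adder and a multiplier [11]. Let us add one part to it.

**Example 1.** A circuit has an adder, a multiplier and a divider, about which we know nothing. We are told of each that it works ($p_1,p_2,p_3$). We then find that the divider is broken. Having no reason to connect the three, we should still believe that the adder and the multiplier work.

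The initial state here is the *ignorant* state $\Psi_0$, in which all worlds are tied. No TQ operator gives the intended result, because these operators exceed Zhang's postulate by at most one sentence:

**Proposition 1.** *Let $\oplus$ satisfy $(\mathrm{LB}^\oplus)$, and let $C$ be consistent but inconsistent with the package $S$. Then there is $A\in S\cup\{\top\}$, consistent with $C$, such that $[(\Psi\circledast S)\ast C]\subseteq[\Psi\ast(C\wedge A)]$.*

In Example 1, therefore, at most one of $p_1$ and $p_2$ survives. Under STQ neither does: we are left with only their disjunction.

### 4.2 Measuring the loss

**Definition 1.** A *test* is a pair $(p_j,C)$, where $C$ is the conjunction of literals describing an assignment to all the atoms other than $p_j$. A state $\Psi$ *passes* the test if $p_j\in[\Psi\ast C]$. Its *retention* $\mathrm{ret}(\Psi)$ is the number of tests that it passes, divided by $2^{n-1}$. Its *rejection* $\mathrm{rej}(\Psi)$ is defined likewise, using the condition $\neg p_j\in[\Psi\ast C]$. A state is *fully retentive* if $\mathrm{ret}(\Psi)=n$.

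Retention is thus the sum, over the atoms, of the probability that the atom is believed after random news about the others.

The two models of $C$ form an *edge* $(x,y)$, where $x\models p_j$ and $y$ differs from $x$ only on $p_j$. We call $y$ a *lower neighbour* of $x$. The test is passed iff $x\prec_\Psi y$. By following chains of edges, we see that $\Psi$ is fully retentive iff, for every $F\subseteq P$, revision by $\bigwedge\neg F$ leaves all of $P\setminus F$ believed.

So to ask that $\Psi_0\circledast P$ be fully retentive is to ask for $(\mathrm P^\circledast_{\mathrm b})$ for just one package and one state. That state contains no correlations, and the objection raised in [7] does not apply. Our first theorem shows how far TQ operators fall short, even if the package is repeated:

**Theorem 1.** *Let $\Psi_t$ result from revising $\Psi_0$ by $P$ a total of $t\ge1$ times.*

*(a) The maximum of $\mathrm{ret}(\Psi_t)$ over all TQ operators is*
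$$2^{1-n}\Big(n+\sum_{k=0}^{n-1}\binom nk\min\{k,t\}\Big).$$
*This equals $n$ iff $t\ge n-1$. For fixed $t$, it tends to $2t$ as $n\to\infty$.*

*(b) For every STQ operator and every $t\ge 1$, we have $\mathrm{ret}(\Psi_t)=n2^{2-n}$.*

For $t=1$, both values equal $n$ just when $n=2$, the case examined in [7]. In general, the best TQ operator must hear the whole package $n-1$ times. Lexicographic revision reaches full retention after hearing each atom once.

## 5 Retention via rewriting

We now allow the agent to replace $P$ by any sequence of packages in the same language. These need not be equivalent to $P$, or even consistent with it.

### 5.1 Sentences of bounded depth

We take sentences to be built from literals by conjunctions and disjunctions of any arity, with $\top$ the empty conjunction. The *depth* of a sentence is the nesting depth of these connectives. So conjunctions of atoms have depth 1, and conjunctive and disjunctive normal forms have depth 2. The *size* of a sentence is its number of occurrences of literals and connectives. A *$(d,s)$-package* is one whose members have depth at most $d$ and total size at most $s$.

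A single revision by such a package can do very little, whatever the prior state and the serial operators:

**Theorem 2.** *Let $d\ge1$ and $s\ge2$. Let $\Psi$ be any state and $S$ any $(d,s)$-package.*

*(a) If $\oplus$ satisfies $(\mathrm{LB}^\oplus)$, then $\mathrm{ret}(\Psi\circledast S)\le\mathrm{ret}(\Psi)+4(30\log s)^d$.*

*(b) If $\oplus$ satisfies $(\mathrm{UB}^\oplus)$, then $\mathrm{rej}(\Psi\circledast S)\ge\mathrm{rej}(\Psi)-4(30\log s)^d$.*

Note that only the input is assumed to be simple. The posterior may have exponentially many classes, and these need not have short descriptions. The proof works by showing that one member of $S$ accounts for all the relevant gains that a given world makes during aggregation.

Part (b) is of interest for the *sceptical* state $\Psi_-$, in which $x\preccurlyeq y$ iff $|x|\le|y|$. It has rejection $n$, and lexicographic revision by $p_1,\dots,p_n$ in turn makes it fully retentive. We can now state our main result:

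**Theorem 3.** *Fix $d\ge1$, let $1\le t\le n$, and let the initial state be $\Psi_0$ or $\Psi_-$. Let $s\ge2$ be least such that some TQ operator reaches a fully retentive state by $t$ revisions by $(d,s)$-packages. Then*
$$s=2^{\Theta((n/t)^{1/d})},$$
*with constants depending only on $d$. From $\Psi_0$, the lower bound holds for every aggregator satisfying $(\mathrm{LB}^\oplus)$. From $\Psi_-$, it holds for every aggregator satisfying either $(\mathrm{LB}^\oplus)$ or $(\mathrm{UB}^\oplus)$.*

The case $t=1$ shows that the bounds in Theorem 2 are optimal, up to a factor depending on $d$. At the other extreme, packages of fixed depth and polynomial size require $\Omega(n/\log^d n)$ revisions. They improve by only a polylogarithmic factor on taking the atoms one at a time.

### 5.2 Arbitrary sentences

Some restriction on the sentences is needed in Theorem 3. As its proof shows, a suitable TQ operator succeeds in one step when given the sentences "at least $k$ atoms are true", for $0\le k\le n$. In that case the rewriting has already done the counting. For STQ operators, however, even this is not enough:

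**Theorem 4.** *Over all STQ operators and all sequences of packages, of any depth and size, the least number of revisions that takes $\Psi_0$ to a fully retentive state is $\lceil\log_3(n+1)\rceil$.*

In particular, for $n\ge3$, no package at all makes an ignorant agent fully retentive in one STQ revision.

## 6 Retention via another aggregator

These limits are not due to the postulates of Section 3, nor to the scheme $(\mathrm{Agg}^\circledast_\preccurlyeq)$. To see this, we borrow two familiar voting rules. Each queue approves its better half, and ties are broken by a Borda score.

**Definition 2.** Given a profile, let $b_i(x)=|\{y: y\preccurlyeq_i x\}|$, and let $h(x)$ be the number of $i$ with $b_i(x)>|W|/2$. The aggregator $\oplus_{\mathrm H}$ orders worlds by increasing $h(x)$, and worlds with equal $h(x)$ by increasing $\sum_i b_i(x)$.

**Proposition 2.** *Let $\circledast$ be defined from $\oplus_{\mathrm H}$ and any serial operators $\ast$ and $\ast'$.*

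*(a) It satisfies $(\mathrm{Conj}^\circledast)$, $(\mathrm{PC3}^\circledast_\preccurlyeq)$, $(\mathrm{PC4}^\circledast_\preccurlyeq)$ and $(\mathrm S^\circledast_{\mathrm b})$. If $\ast'$ satisfies $(\mathrm{Ind}^\ast_\preccurlyeq)$, it satisfies $(\mathrm{Ind}^\circledast_\preccurlyeq)$.*

*(b) The state $\Psi_0\circledast P$ is fully retentive, so $(\mathrm{SC2}^\circledast_{\mathrm b})$ fails. If $\ast$ is lexicographic, then $\Psi\circledast P$ is fully retentive for every $\Psi$.*

*(c) If $\ast$ is restrained, then $(\mathrm P^\circledast_{\mathrm b})$ fails already for $n=2$.*

With restrained revision, then, we obtain the same verdicts on all the postulates of Section 3 as in [7], together with the right answer to Example 1 for any number of components.

## 7 Concluding comments

TeamQueue aggregation handles the circuit example for two components and no more. Repetition and bounded-depth rewriting can make up the loss only at the costs given in Theorems 1 and 3. An aggregator that is to avoid the lower bound of Theorem 3 for an ignorant agent must violate $(\mathrm{LB}^\oplus)$. To avoid it for a sceptical one, it must also violate $(\mathrm{UB}^\oplus)$.

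Two questions seem worth pursuing. First, Theorem 3 keeps the language fixed, and says nothing about rewritings that introduce new atoms. Second, the cut at one half in $\oplus_{\mathrm H}$ is tailored to packages of literals. It would be useful to know whether some equally simple aggregator achieves the analogue of full retention from every state, for every package of logically independent sentences.

## Appendix: proofs

Throughout, $\preccurlyeq_\oplus$ denotes the aggregate before the final step. We identify tests with edges.

**Proof of Proposition 1.** No model of $C$ satisfies $\bigwedge S$, so the final step leaves the order on $[\![C]\!]$ unchanged. By $(\mathrm{LB}^\oplus)$, there is therefore $A\in S$ such that $\min(\preccurlyeq_{\Psi\circledast S},[\![C]\!])$ includes $M=\min(\preccurlyeq_{\Psi\ast A},[\![C]\!])$. Take any $x\in M$. There are two cases.

(i) Suppose $x\models A$. Each $y\in\min(\preccurlyeq_\Psi,[\![C\wedge A]\!])$ has $y\preccurlyeq_\Psi x$. By $(\mathrm{DP}^\ast_\preccurlyeq)$, we get $y\preccurlyeq_{\Psi\ast A}x$, and so $y\in M$. Hence $A$ is as required.

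(ii) Suppose $x\not\models A$. Then $x$ gains on no world, so the same reasoning applies to each $y\in\min(\preccurlyeq_\Psi,[\![C]\!])$. Hence $\top$ is as required. ∎

The next lemma is used for both Theorem 1 and Theorem 2.

**Lemma 1.** *Let $x$ be a world and $Y$ a non-empty set of worlds. Suppose that either*

*(a) $\oplus$ satisfies $(\mathrm{LB}^\oplus)$, and $y\preccurlyeq_\Psi x$ and $x\prec_\oplus y$ for all $y\in Y$; or*

*(b) $\oplus$ satisfies $(\mathrm{UB}^\oplus)$, and $y\prec_\Psi x$ and $x\preccurlyeq_\oplus y$ for all $y\in Y$.*

*Then some $A\in S$ is true at $x$ and false throughout $Y$.*

**Proof.** Let $X=Y\cup\{x\}$. In case (a), $\min(\preccurlyeq_\oplus,X)=\{x\}$, so $\min(\preccurlyeq_{\Psi\ast A},X)=\{x\}$ for some $A\in S$. In case (b), $x\in\min(\preccurlyeq_\oplus,X)$, so $x\in\min(\preccurlyeq_{\Psi\ast A},X)$ for some $A\in S$. Either way, $x$ gains on every member of $Y$ in revision by $A$, and $(\mathrm{DP}^\ast_\preccurlyeq)$ applies. ∎

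**Proof of Theorem 1.** *Regarding the upper bound in (a).* An atom true at $x$ is false at just one lower neighbour of $x$. By Lemma 1(a), each aggregation therefore adds at most one to the number of lower neighbours that $x$ strictly precedes. In the final step, only $\mathbf 1$ can gain on any world. So in $\Psi_t$, each $x\ne\mathbf 1$ strictly precedes at most $\min\{|x|,t\}$ lower neighbours, while $\mathbf 1$ precedes at most $n$. Summing gives the displayed bound. The two claims about its value follow from the formula, since $\sum_{k\le n} k\binom nk=n2^{n-1}$.

*Regarding attainment in (a).* Let $\ast$ be restrained and $\ast'$ lexicographic. At each step, let $\oplus$ select the first queue whose minimal set among the remaining worlds has least cardinality.

The world $\mathbf 1$ is minimal in every state that arises. So the queue for $p_j$ just splits each prior class into its $p_j$-part followed by the rest, and $\oplus$ empties the prior classes one after another. If $R$ is what remains of the current class, this queue offers $R\cap[\![p_j]\!]$ when that set is non-empty, and $R$ otherwise.

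A *subcube* is a set of worlds obtained by fixing some atoms and leaving the others free. Suppose $R$ is $Q$ or $Q\setminus\{\mathbf 1\}$, for a subcube $Q$. If $|R|\ge2$, each free atom offers a non-empty proper subset of $R$, and each fixed atom offers $R$. So $\oplus$ outputs $R\cap[\![p_j]\!]$ for a free $p_j$, leaving the subcube $Q\cap[\![\neg p_j]\!]$. If $|R|=1$, it outputs $R$, which is itself a subcube. The final step only puts $\mathbf 1$ first, in a class of its own.

By induction, all classes keep this form, and each revision leaves a world either alone or in a class in which one more of its true atoms is fixed. So in $\Psi_t$, each $x$ is untied from at least $\min\{|x|,t\}$ lower neighbours, and $\mathbf 1$ from all $n$. By $(\mathrm{PC4}^\circledast_\preccurlyeq)$, we have $x\preccurlyeq y$ for every edge $(x,y)$ throughout. So all the untied edges are passed.

*Regarding (b).* Let $M=W\setminus\{\mathbf 0,\mathbf 1\}$, and let $\Phi$ be the state with the three classes $\{\mathbf 1\}\prec M\prec\{\mathbf 0\}$. Every serial operator takes $\Psi_0$ and $p_j$ to $[\![p_j]\!]\prec[\![\neg p_j]\!]$. STQ aggregation then yields $W\setminus\{\mathbf 0\}\prec\{\mathbf 0\}$, and the final step yields $\Phi$.

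Now revise $\Phi$ by $P$. Every queue has first class $\{\mathbf 1\}$. By $(\mathrm{DP}^\ast_\preccurlyeq)$, in the queue for $p_j$, the members of $M\cap[\![p_j]\!]$ are minimal in $W\setminus\{\mathbf 1\}$ and strictly precede $\mathbf 0$. So the aggregate is $\Phi$, which the final step leaves unchanged. Hence $\Psi_t=\Phi$ for all $t\ge1$. This state passes exactly the $2n$ edges that contain $\mathbf 1$ or $\mathbf 0$. ∎

For Theorem 2, let $\sigma(A,x)$ be the number of atoms $p$ such that flipping $p$ at $x$ changes the truth value of $A$. Put $\sigma(x)=\max_{A\in S}\sigma(A,x)$.

A *$q$-restriction* $\rho$ independently leaves each atom free with probability $q$, and otherwise gives it a uniformly random value. Let $D(f)$ be the least depth of a decision tree for the Boolean function $f$. We use Håstad's Switching Lemma [10], in the form stated in [15, Lemma 6]:

> If $f$ is a conjunction or disjunction of functions with $D\le k$, and $\rho$ is a $q$-restriction with $q\le 1/2$, then $\Pr[D(f|_\rho)\ge\ell]\le(5qk)^\ell$.

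The following proof adapts the usual one of Boppana's bound [5], so as to take the maximum over $S$ inside the expectation.

**Lemma 2.** *Let $S$ be a $(d,s)$-package, with $d\ge1$ and $s\ge2$. For uniformly random $x\in W$, we have $\mathbb E\,\sigma(x)\le(30\log s)^d$.*

**Proof.** Let $\ell=\lceil2\log s\rceil$, so that $2\le\ell\le3\log s$. Apply $d$ independent restrictions in succession, the first with parameter $1/10$ and the others with parameter $1/(10\ell)$. Say that stage $i$ succeeds if, after it, every subformula of depth $i$ in $S$ has $D<\ell$.

Suppose that all stages before $i$ have succeeded. Then a subformula of depth $i$ is a conjunction or disjunction of functions with $D\le1$ if $i=1$, and with $D\le\ell$ if $i>1$. By the Switching Lemma, it causes a failure with probability at most $2^{-\ell}$. There are at most $s$ subformulas in all, so the probability of any failure is at most $s2^{-\ell}\le1/s$.

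The composite $\rho$ is a $q$-restriction with $q=\ell/(10\ell)^d$. Each $A\in S$ contains at most $s$ atoms, so $D(A|_\rho)\le s$ always holds. Hence
$$\mathbb E\max_{A\in S}D(A|_\rho)\le(\ell-1)+s\cdot\tfrac1s=\ell .$$

We can generate $\rho$ by choosing a uniform world $x$ and, independently, a set $J$ that contains each atom with probability $q$, and then fixing the atoms outside $J$ as in $x$. For each $x$, fix a sentence $A_x\in S$ that attains $\sigma(x)$. Let $Z$ be the number of atoms in $J$ whose flipping at $x$ changes the value of $A_x$. Then $\mathbb EZ=q\,\mathbb E\,\sigma(x)$. A decision tree for $A_x|_\rho$ must query all these atoms on input $x$, so $Z\le D(A_x|_\rho)$. It follows that $\mathbb E\,\sigma(x)\le\ell/q=(10\ell)^d\le(30\log s)^d$. ∎

**Proof of Theorem 2.** *Regarding (a).* Consider the edges $(x,y)$ with $y\preccurlyeq_\Psi x$ and $x\prec_{\Psi\circledast S}y$. They are of two kinds.

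(i) Those with $x\prec_\oplus y$. For a given $x$, Lemma 1(a) provides one member of $S$ that is true at $x$ and false at all the corresponding $y$. So there are at most $\sigma(x)$ of these.

(ii) Those with $y\preccurlyeq_\oplus x$. Here $x$ gains on $y$ in the final step, so $x\models\bigwedge S$ and $y\not\models\bigwedge S$. For a given $y$, pick a member of $S$ that is false at $y$. It is true at all the corresponding $x$, so there are at most $\sigma(y)$ of these.

Retention thus increases by at most $2^{1-n}\cdot2\sum_x\sigma(x)=4\,\mathbb E\,\sigma(x)$, and Lemma 2 applies.

*Regarding (b).* Consider the edges with $y\prec_\Psi x$ and $x\preccurlyeq_{\Psi\circledast S}y$. Those with $x\preccurlyeq_\oplus y$ are counted as in (i), using Lemma 1(b). Those with $y\prec_\oplus x$ are counted as in (ii). ∎

The upper bound in Theorem 3 needs short formulas for counting. Call literals both $\Sigma_0$ and $\Pi_0$. A $\Sigma_{i+1}$ sentence is a disjunction of $\Pi_i$ sentences, and a $\Pi_{i+1}$ sentence is a conjunction of $\Sigma_i$ sentences. For $i\ge1$, a conjunction of $\Pi_i$ sentences can be merged into a single $\Pi_i$ sentence.

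We claim no originality for the next lemma. Its proof uses the colour-coding idea of [2]. We recall this application of the idea as being due to Lecomte & Ramakrishnan, but have not been able to confirm the attribution, and we give the argument in full.

**Lemma 3.** *Fix $d\ge1$. For $b\geq 1$ and $0\le k\le b$, the statement that exactly $k$ of $b$ given atoms are true is expressed by a $\Sigma_{d+1}$ sentence in those atoms of size $2^{O(b^{1/d})}$.*

**Proof.** Let $u$ be the least even integer with $u\ge b^{1/d}$, and let $m\ge2u$. We first show, by induction on $i\ge1$:

> For any list of at most $u^i$ literals and any $r$, the statement that the number of true literals is congruent to $r$ modulo $m$ is expressed by a $\Sigma_{i+1}$ sentence of size $2^{O(im)}$.

For $i=1$, use a disjunctive normal form. For $i>1$, divide the list into $m$ possibly empty groups, each with at most $u^{i-1}/2$ literals. Let $w_g$ be the number of true literals in group $g$. Let $\Delta$ be the set of $\delta\in\mathbb Z_m^m$ with $\sum_g\delta_g\equiv\binom m2-r$. For $\delta\in\Delta$, let $B_\delta$ say that the $m$ numbers $w_g+\delta_g$ are pairwise distinct modulo $m$.

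If $B_\delta$ holds, these numbers run through all residues. Their sum is then $\binom m2$ modulo $m$, and so $\sum_gw_g\equiv r$. Conversely, if $\sum_gw_g\equiv r$, then $B_\delta$ holds for exactly $m!$ members of $\Delta$, which is a fraction of at least $m!/m^m\ge e^{-m}$.

Choose $N=\lceil m^2e^m\rceil$ members of $\Delta$ independently and uniformly. There are at most $m^m$ residue vectors $(w_g)$ with sum $r$. The probability that one of them satisfies none of the chosen $B_\delta$ is at most $m^me^{-m^2}<1$. So our statement is equivalent to a disjunction of $N$ of the $B_\delta$.

It remains to express $B_\delta$. The condition $w_g+\delta_g\equiv w_{g'}+\delta_{g'}$ is a congruence on the number of true literals in a list of length at most $u^{i-1}$, namely group $g$ together with the complements of the literals in group $g'$. By induction, its negation is expressed by a $\Pi_i$ sentence. So $B_\delta$ is $\Pi_i$ too. The size has grown by a factor of $O(Nm^2)=2^{O(m)}$, which completes the induction.

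Finally, by Bertrand's postulate, there are $d$ distinct primes between $2u$ and $2^{d+1}u$. Their product exceeds $u^d\ge b$. So the number of true atoms equals $k$ iff it is congruent to $k$ modulo each of them. Conjoin the $d$ corresponding $\Sigma_{d+1}$ sentences and distribute over their outer disjunctions. This gives a $\Sigma_{d+1}$ sentence of size $2^{O(u)}$, as $d$ is fixed. ∎

**Proof of Theorem 3.** *The lower bound.* Both initial states have retention $0$, and $\mathrm{rej}(\Psi_-)=n$. A fully retentive state has retention $n$ and rejection $0$. In each of the stated cases, Theorem 2 therefore gives $n\le4t(30\log s)^d$, that is,
$$\log s\ge\tfrac1{30}\big(n/(4t)\big)^{1/d}.$$

*The packages.* Partition $P$ into $t$ non-empty blocks of at most $b=\lceil n/t\rceil$ atoms. We use one revision per block. For a block $K$, let $c(x)$ be the number of atoms of $K$ true at $x$. We construct sets $S^0,\dots,S^{|K|}$ of sentences of depth at most $d$, in the atoms of $K$, such that:

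(i) every model of a member of $S^k$ has $c\ge k$;

(ii) every world with $c=k$ satisfies some member of $S^k$;

(iii) every member of $S^k$ follows from $\bigwedge K$.

Put $S^0=\{\top\}$, and let $k\ge1$. If $d=1$, let $S^k$ consist of all conjunctions of $k$ atoms of $K$. If $d\ge2$, take the sentence for $c=k$ from Lemma 3, and put $B\vee\bigwedge K$ into $S^k$ for each of its disjuncts $B$. Such a $B$ is a conjunction of disjunctions $E$ of depth at most $d-1$. So $B\vee\bigwedge K$ can be written with depth at most $d$ as $\bigwedge_E\bigwedge_{p\in K}(E\vee p)$, by merging each $p$ into $E$.

In both cases (i)–(iii) hold. The union $S$ of the $S^k$ is equivalent to $\bigwedge K$, and so is consistent. Its total size is $2^{O(b^{1/d})}$, where $b\le2n/t$.

*The operator.* Let $\ast$ and $\ast'$ be lexicographic, and use the following schedule. For $k=|K|,\dots,0$ in turn, and for each $A\in S^k$ in turn, select only the queue for $A$, for as long as a model of $A$ remains. While selected, this queue outputs only models of $A$. By (i) and (ii), the worlds output by the end of phase $k$ are exactly those with $c\ge k$. So $c(x)>c(y)$ implies $x\prec_\oplus y$. The models of $\bigwedge S$ already come first, so the final step changes nothing.

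This revision thus leads to a state that passes all tests for atoms in $K$. The two ends of an edge for an atom outside $K$ satisfy the same members of $S$. By $(\mathrm{PC3}^\circledast_\preccurlyeq)$ and $(\mathrm{PC4}^\circledast_\preccurlyeq)$, their relative position is unchanged. After all $t$ revisions, the state is therefore fully retentive.

We must still check that a single aggregator can follow these $t$ schedules. For this it suffices that the $t$ profiles be distinct. The $i$th profile contains the prior TPO, as the queue for $\top$, and this passes no test for the $i$th block. By $(\mathrm{DP}^\ast_\preccurlyeq)$, every queue in every later profile passes all those tests. So the profiles are distinct, and we can let $\oplus$ be synchronous on all others.

The construction of the operator uses only (i)–(iii). With $K=P$ and $S^k=\{\text{“at least }k\text{ atoms are true”}\}$, it also proves the claim that opens Section 5.2. ∎

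**Proof of Theorem 4.** *The lower bound.* Suppose $\Psi$ has $\lambda$ classes. By $(\mathrm{DP}^\ast_\preccurlyeq)$, the first queue has at most $2\lambda$ classes. STQ exhausts at least one of them at each step, so the aggregate has at most $2\lambda$ classes. The final step preserves the order outside $[\![\bigwedge S]\!]$, so at most $2\lambda$ classes of $\Psi\circledast S$ contain a world outside that set. By $(\mathrm{PC3}^\circledast_\preccurlyeq)$ and $(\mathrm{PC4}^\circledast_\preccurlyeq)$, at most $\lambda$ contain a world inside it. Hence $t$ revisions of $\Psi_0$ produce at most $3^t$ classes. A fully retentive state has at least $n+1$, since it strictly orders any chain of edges from $\mathbf 1$ to $\mathbf 0$.

*The upper bound.* Let $\ast$ and $\ast'$ be lexicographic, and put $f(x)=n-|x|$. In round $i=0,1,\dots$, revise by $\{A,B\}$. Here $A$ says that the coefficient of $3^i$ in the ternary expansion of $f$ is at most $1$, and $B$ says that it is $0$. We show that, before round $i$, the worlds are ordered by $f\bmod3^i$.

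This is clear for $i=0$. Assume it for $i$. A non-empty class with residue $r$ contains a world with $f=r<3^i$, and this world satisfies $B$. So, as long as a model of $A$ remains, the two queues offer at step $j$ the $A$-part and the $B$-part of the $j$th prior class. Their union is the $A$-part. Afterwards, both queues order the remaining worlds as the prior does. The aggregate is thus the lexicographic revision by $A$. The final step, by $B$, then orders the worlds by the coefficient of $3^i$, with ties broken by the prior. This is the order by $f\bmod3^{i+1}$.

Once $3^t\ge n+1$, the state after $t$ rounds orders worlds by $f$, and so is fully retentive. ∎

**Proof of Proposition 2.** *Regarding (a).* We follow the soundness arguments of [7]. If $x\preccurlyeq_iy$ for all $i$, then $b_i(x)\le b_i(y)$ for all $i$, and so $x\preccurlyeq_\oplus y$. If, in addition, one of these comparisons is strict, then $x\prec_\oplus y$.

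Suppose $(S\mid y)\subseteq(S\mid x)$. By $(\mathrm{DP}^\ast_\preccurlyeq)$, $y$ gains on $x$ in none of the queues, and hence not in the aggregate. Nor does it gain on $x$ in the final step. This gives $(\mathrm{PC3}^\circledast_\preccurlyeq)$ and $(\mathrm{PC4}^\circledast_\preccurlyeq)$.

In particular, the aggregate agrees with the prior on $[\![\bigwedge S]\!]$. Since $\ast'$ is an AGM operator, $(\mathrm{Conj}^\circledast)$ follows. All models of $S_1\cup S_2$ satisfy the same members of $S_1\cup\neg S_2$, so revision by the latter preserves their order. This gives $(\mathrm S^\circledast_{\mathrm b})$. Lastly, the antecedent of $(\mathrm{Ind}^\circledast_\preccurlyeq)$ yields $x\preccurlyeq_\oplus y$, and $(\mathrm{Ind}^\ast_\preccurlyeq)$ for $\ast'$ makes this strict.

*Regarding (b).* After lexicographic revision by $p_j$, we have $b_j(x)\le|W|/2$ iff $x\models p_j$. So $h(x)=n-|x|$, and the aggregate passes every test. The final step preserves this, as only $\mathbf 1$ can gain on any world. On $\Psi_0$, every serial operator agrees with lexicographic revision.

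*Regarding (c).* Let $\Psi$ be $\{11,00\}\prec\{10,01\}$, which represents the correlated components of [7, Example 2]. Restrained revision by either atom only breaks ties. So $00\prec10$ holds in both queues, hence in the aggregate, and hence after the final step. It follows that $p_1\notin[(\Psi\circledast\{p_1,p_2\})\circledast\{\neg p_2\}]$. ∎
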